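# REFINED QUERY INFERENCE WITHOUT SELF-REFERENCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Inductive inference studies machines that find a program for an unknown recursive function. A passive machine merely reads the values of the function. In the model of Gasarch/Smith [6], the machine may instead ask first order questions about it. Kinber/Zeugmann [8] compared the two models with respect to mind changes, anomalies and quantifiers.

We take their main result to be Theorem 2 of [8], which is the first result named in their conclusions and the only one they prove in full. It says that some class can be learned with a single guess from one-quantifier questions, although no passive machine learns it with boundedly many mind changes, even if finitely many errors are tolerated. Their proof uses a class of self-describing functions. It is written out for two mind changes, where it builds six functions in stages and applies Smullyan's recursion theorem.

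We show that the eventually constant zero-one functions already witness the theorem. Each of them is defined by a single question. For the lower bound we look at a function on which a given passive machine changes its mind most often. This handles all bounds on mind changes and anomalies at once, with no recursion theorem, no construction in stages and no cited result. The proof, given as Theorem 1 below, is independent of the rest of the paper.

We then prove Theorems 6, 7, 8, 10 and 14 of [8], which are only stated there, and Theorem 13, which is sketched there. The one external result needed is the decidability of the first order theory of $(\mathbb N,+,<)$, due to Presburger [9].

The ingredients are classical. Our first learner uses the enumeration method of Gold [7], and questions about the tail of a function already occur in [8]. The extremal argument is a simple case of the locking sequence idea of Blum/Blum [1]. It is folklore that exact learning of the functions of finite support needs unboundedly many mind changes. Admitting a second tail is what defeats anomalies as well.

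The later proofs use finite extensions to settle existential questions (cf. [6]), the fusion argument known from Silver forcing, the diagonalizations of Case/Smith [2], and the idea of Shoenfield's limit lemma [10]. For unrestricted questions in $[+,<]$ see [3, 5]. The study of teams and anomalies was continued in [4]. Only the abstract of [4] was available to us, so our comparison of proofs is with [8].

## 2. Basic Definitions and Notations

Let $\varphi$ be an acceptable numbering of the partial recursive functions. For total $f$, we write $\varphi_i=_a f$ if $\varphi_i$ is undefined or differs from $f$ at no more than $a$ places. The value $a=*$ means finitely many places. A *word* is a finite zero-one sequence, and functions are identified with their sequences of values.

An *inductive inference machine* (IIM) reads $f(0),f(1),\dots$ and occasionally outputs a program. A *mind change* is the output of a program different from the preceding one. The machine $EX^a$-identifies $f$ if its programs converge to some $i$ with $\varphi_i=_a f$. It $EX^a_c$-identifies $f$ if it does so with at most $c$ mind changes. It $BC$-identifies $f$ if its programs are eventually all correct. The same symbols denote the collections of classes of recursive functions identified by a single machine. An upper index $a=0$ is omitted.

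A *query inference machine* (QIM) receives true answers to questions about $f$ instead of values. The base language $\mathfrak L$ has Boolean connectives, equality, numerals, quantifiers over $\mathbb N$, and a symbol $\mathfrak F$ for $f$. The language $[+,<]$ adds plus and less, and $[*]$ stands for any extension of $\mathfrak L$.

The notation $Q^k_dEX^a_c[L]$ refers to QIMs asking prenex questions in $L$ with at most $k$ quantifiers, arranged in at most $d$ blocks. If $k$ or $c$ is missing, that bound is dropped. The suffix $\mathrm{team}(n)$ means that there are $n$ machines and that each function in the class is identified by at least one of them.

A QIM can find any value $f(x)$ by asking $\mathfrak F(x)=0$, $\mathfrak F(x)=1$, and so on. Hence it can simulate any IIM.

## 3. Results

We begin with the main theorem ([8], Theorem 2).

**Theorem 1** Let $U=\{\alpha b^\infty \mid \alpha \text{ a word},\ b\in\{0,1\}\}$. For every $a\in\mathbb N\cup\{*\}$,
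$$U\in Q^1_1EX_0[\mathfrak L]\setminus\bigcup_{c\ge0}EX^a_c .$$

*Proof.* If $\alpha$ has length $n$, then $\alpha b^\infty$ is the only function satisfying
$$\forall x\Big[\bigwedge_{j<n}\mathfrak F(j)=\alpha(j)\ \wedge\ \Big(\mathfrak F(x)=b\ \vee\bigvee_{j<n}x=j\Big)\Big].$$
The QIM asks these questions for all pairs $(\alpha,b)$ in turn. At the first YES it outputs a program for $\alpha b^\infty$, and it never guesses again.

Suppose that an IIM $M$ $EX^a_c$-identifies $U$. Since $M$ makes at most $c$ mind changes on each member of $U$, there is an $f\in U$ on which it makes the largest number. Let $\sigma$ be a prefix of $f$ on which $M$ has made all these mind changes and has output its final program $i$.

Both $\sigma0^\infty$ and $\sigma1^\infty$ belong to $U$. By maximality, $M$ makes no further mind change on either. Hence $\varphi_i=_a\sigma0^\infty$ and $\varphi_i=_a\sigma1^\infty$. So $\varphi_i(x)$ equals both $0$ and $1$ for all large $x$, a contradiction.

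q.e.d.

Since QIMs can simulate IIMs, we obtain Corollary 3 of [8], with anomalies allowed.

**Corollary 2** $EX^a_c\subsetneq Q^1_1EX^a_c[*]$ for all $a\in\mathbb N\cup\{*\}$ and $c\in\mathbb N$.

Next we turn to one-block questions in $[+,<]$. Up to and including Theorem 6, all target functions and all extensions of words are zero-one valued. A universal question can be replaced by its negation, so it suffices to consider existential ones. Let $\psi_0,\psi_1,\dots$ list them effectively, including the quantifier-free ones.

If $\psi$ contains $k$ occurrences of $\mathfrak F$, then checking a witness for $\psi$ *reads* the function at no more than $k$ places. The witness stays valid under changes at all other places. A word *forces* $\psi$ if every function extending it satisfies $\psi$.

**Lemma 3** Let $\chi$ be a sentence of $[+,<]$ that stays true whenever ones of a function are replaced by zeros. Given $\chi$, an existential $\psi$ and a word $\rho$, one can decide whether some function extending $\rho$ satisfies $\chi\wedge\psi$. If so, one can compute a word $\rho'$ extending $\rho$ such that $\rho'$ forces $\psi$ and $\rho'0^\infty$ satisfies $\chi$.

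*Proof.* Given such a function, fix a witness for $\psi$ and erase all unread ones beyond $\rho$. The result still satisfies $\chi\wedge\psi$. So we need only consider functions whose ones beyond $\rho$ lie at places $z_1,\dots,z_j$ with $j\le k$.

The graph of such a function is definable in $(\mathbb N,+,<)$ from $z_1,\dots,z_j$. Thus Presburger's theorem decides whether suitable places exist, and also whether given places are suitable. If they exist, search for them and for a witness. Let $\rho'$ be a prefix of the resulting function that covers $\rho$, all ones, and all places read.

q.e.d.

The extremal argument of Theorem 1 now yields the hierarchy in the number of quantifiers ([8], Theorem 6).

**Theorem 4** For every $r\ge1$,
$$Q_1^{r+1}EX_0[+,<]\setminus\bigcup_{c\ge0}Q_1^rEX_c[+,<]\ne\emptyset .$$

*Proof.* A *pattern* of $f$ is a set $\{x_0,\dots,x_r,x_0+\dots+x_r\}$, with $0<x_0<\dots<x_r$, on which $f$ equals $1$. Its *top* is the sum. Let $\chi_n$ say that all patterns have top less than $n$. This is a universal question with $r+1$ quantifiers, and it stays true when ones are erased.

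For a word $\sigma$ define $g_\sigma$ as follows. Start with $\rho=\sigma$. For $j=0,1,\dots$, apply Lemma 3 to $\chi_{|\sigma|}$, $\psi_j$ and $\rho$. Replace $\rho$ by $\rho'$ if the answer is positive, and in either case append a zero. The limit $g_\sigma$ is recursive uniformly in $\sigma$. It satisfies $\chi_{|\sigma|}$, since $\rho0^\infty$ does at every step. Moreover:

(†) If an existential $\psi$ is false of $g_\sigma$, then $g_\sigma$ has a prefix with no extension satisfying $\chi_{|\sigma|}\wedge\psi$.

Let $V$ consist of those $g_\sigma$ for which $\sigma$ is empty or the last place of $\sigma$ is the top of a pattern of $\sigma0^\infty$. On $g_\sigma\in V$, the least $n$ for which $\chi_n$ is true equals $|\sigma|$. A QIM can therefore find $|\sigma|$, read $\sigma$, and output a program for $g_\sigma$. Hence $V\in Q_1^{r+1}EX_0[+,<]$.

Suppose that $M$ witnesses $V\in Q_1^rEX_c[+,<]$. Choose $g_\sigma\in V$ on which $M$ makes the most mind changes. Let $\Psi$ be the finite set of questions asked until $M$ converges. It suffices to find another member of $V$ giving the same answers to $\Psi$, since by maximality $M$ then converges to the same program on both.

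Take a prefix $\rho$ of $g_\sigma$, extending $\sigma$, that forces the true members of $\Psi$ and is as in (†) for the false ones. For large $N$ put
$$t=N+N^2+\dots+N^{r+1},\qquad B=\{N,N^2,\dots,N^{r+1},t\}.$$
Let $\tau$ be the extension of $\rho$ of length $t+1$ whose further ones lie exactly on $B$.

Each power of $N$ in $B$ exceeds the sum of all earlier places carrying a one. The number $t$ is the sum of the $r+1$ largest earlier such places, and so of no other $r+1$ of them. Consequently $g_\tau\in V$, and $B$ is its only pattern with top at least $|\sigma|$. In particular $g_\tau\ne g_\sigma$. The true members of $\Psi$ remain true of $g_\tau$.

Suppose that a false member $\psi$ has a witness $y\in\mathbb N^r$ for $g_\tau$. As $\mathfrak F$ takes only the values $0$ and $1$, every place read equals $L(y)$ for some affine form $L$ in a finite set depending only on $\Psi$. Any $r+1$ affine forms $L_0,\dots,L_r$ in $r$ variables satisfy an identity $\sum_j\lambda_jL_j=\lambda$ with constants $\lambda,\lambda_j$ and not all $\lambda_j$ zero. The equation $\sum_j\lambda_jN^{j+1}=\lambda$ holds for only finitely many $N$.

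So, if $N$ is large enough, every witness leaves one of $N,\dots,N^{r+1}$ unread. Erasing the one at that place destroys the pattern $B$ and preserves $\psi$. This gives an extension of $\rho$ satisfying $\chi_{|\sigma|}\wedge\psi$, contrary to the choice of $\rho$.

q.e.d.

For the results on anomalies we spread the values of a function so far apart that existential questions give no advantage.

**Lemma 5** There is a recursive sequence of words $w_0,w_1,\dots$ with the following property. For every zero-one function $p$, the truth value of $\psi_n$ on
$$T(p)=w_0\,p(0)\,w_1\,p(1)\,w_2\cdots$$
can be computed from $n$ and $p(0),\dots,p(n-1)$.

*Proof.* Given $w_0,\dots,w_{n-1}$, start with $w_n$ empty and treat the words $\beta$ of length $n$ in turn. Use Lemma 3, with $\chi$ trivially true, to decide whether some extension of
$$w_0\,\beta(0)\cdots w_{n-1}\,\beta(n-1)\,w_n$$
satisfies $\psi_n$. If so, lengthen $w_n$ so that this word forces $\psi_n$, and record YES for $\beta$. Otherwise record NO. Later lengthenings leave every record correct.

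q.e.d.

This reduces Theorems 7, 8 and 10 of [8] to their passive counterparts.

**Theorem 6** For every $a\in\mathbb N$,

(1) $EX^{a+1}\setminus Q_1EX^a[+,<]\ne\emptyset$,

(2) $BC\setminus Q_1EX^*[+,<]\ne\emptyset$.

*Proof.* The function $T(p)$ carries $p$ on a fixed recursive set of places and has fixed recursive values elsewhere. So values and programs translate effectively between $p$ and $T(p)$, in both directions and without additional errors. Hence $T$ preserves membership of a class in $EX^{a+1}$ and in $BC$.

By Lemma 5, an IIM reading $p$ can answer all one-block questions about $T(p)$. Thus $T(W)\in Q_1EX^a[+,<]$ implies $W\in EX^a$, also for $a=*$. It remains to find zero-one valued classes in $EX^{a+1}\setminus EX^a$ and in $BC\setminus EX^*$. For completeness we adapt the arguments of [2].

Each class has the form $\{p_e\mid e\in\mathbb N\}$, where $p_e$ extends $\sigma_0=0^e1$ and defeats the $e$-th machine $M_e$. At stage $s$ we dovetail a search through certain proper extensions of $\sigma_s$, specified below. We look for one on which $M_e$, after $\sigma_s$, makes its first guess or changes its mind. The extension found, suitably padded, is $\sigma_{s+1}$.

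If every search succeeds, let $p_e$ be the limit of the $\sigma_s$. Then $M_e$ does not converge on $p_e$. If some search fails, we choose $p_e$ as follows. (The choice among the candidates is arbitrary if $M_e$ is not an IIM or has made no guess.)

(1) Search through the words $\sigma_s\beta0^t$ with $|\beta|=a+1$. If the search fails, $M_e$ keeps the same program on all the functions $\sigma_s\beta0^\infty$. Let $p_e$ be one on which this program errs at all $a+1$ places of $\beta$.

To learn $p_e$, read $e$ and output a program that does the following. During stage $s$ it copies $\sigma_s$, leaves the next $a+1$ places open, and defines one further zero for each step of the search. We pad $\sigma_{s+1}$ with zeros to cover all places so defined. This program computes $p_e$ except at no more than $a+1$ places.

(2) Search through the words $\sigma_sb^t$ with $b\in\{0,1\}$ and $t\ge1$. Pad a successful word so that $t$ is at least the number of search steps. If the search fails, $M_e$ keeps the same program on $\sigma_s0^\infty$ and $\sigma_s1^\infty$. Let $p_e$ be one of these on which that program errs infinitely often.

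To learn $p_e$, read $e$ and simulate the construction. During stage $s$, read $b=p_e(|\sigma_s|)$ and output a program that copies $\sigma_s$ and appends one $b$ for each search step. If the search succeeds with this $b$, the program goes on to copy $\sigma_{s+1},\sigma_{s+2},\dots$. If all searches succeed, all these programs are correct. Otherwise the program of the last stage is correct.

q.e.d.

Finally we remove a block of quantifiers. For $a=0$, the case $c=0$ below is Theorem 13 of [8], and the case $c>0$ is Theorem 14. Restarting the simulation at each stage avoids the bookkeeping of revised answers used there.

**Theorem 7** For all $c,d\in\mathbb N$ and $a\in\mathbb N\cup\{*\}$,
$$Q_{d+1}EX^a_c[*]\subseteq Q_dEX^a[*]_{\mathrm{team}}(c+1).$$

*Proof.* The *$s$-answer* to a question with $d+1$ blocks is its truth value when the variables of the first block range only over $0,\dots,s$. By substituting numerals, it can be found from finitely many questions with $d$ blocks. It is correct for all large $s$, because a witness or counterexample for the first block, if there is one, eventually lies in the range. For questions with fewer blocks, the $s$-answer is the true answer. Any other question, which can arise only after a wrong answer, is answered NO.

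Let $M$ be the given QIM. At stage $s=1,2,\dots$, team member $j\in\{0,\dots,c\}$ runs $M$ from the start for $s$ rounds, using $s$-answers. It outputs the program that $M$ holds after exactly $j$ mind changes in this run, if there is one.

Suppose that with true answers about $f$, the machine $M$ reaches its final program $i$ after exactly $j\le c$ mind changes. Only finitely many questions precede this moment. For all large $s$ their $s$-answers are correct, so member $j$ outputs $i$ at all large stages.

q.e.d.

## 4. Conclusions

The main separation of [8] rests on two properties of the eventually constant functions. Each is singled out by one universal question, and each finite prefix has two continuations in the class that differ almost everywhere. The lower bound does not use the computability of the passive learner, so it holds for noncomputable learners too. The same extremal choice gives the hierarchy in the number of quantifiers. We have not treated Theorems 4, 12 and 15 of [8].

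## Summary

Mind changes
$$Q_1^1EX_0[\mathfrak L]\not\subseteq\bigcup_{c\ge0}EX^*_c$$

Number of quantifiers
$$Q_1^1EX_c[+,<]\subsetneq Q_1^2EX_c[+,<]\subsetneq Q_1^3EX_c[+,<]\subsetneq\cdots$$

Number of allowed anomalies
$$Q_1EX[+,<]\subsetneq Q_1EX^1[+,<]\subsetneq Q_1EX^2[+,<]\subsetneq\cdots$$
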